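# The Optimal Rate of Boosting for Probabilistic Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly boosting can recover the true probabilities of noisy binary outcomes. Suppose a weak-learning condition for probabilities holds with edge $\gamma$, and the online weak learner has complexity $d\gtrsim\log(T/\gamma)$. Then the best excess Brier score that a black-box booster can guarantee after $T$ rounds is
$$\Theta\big(\min\{1,\ \gamma^{-1}(d/T)^{1/3}\}\big).$$
The lower bound holds for i.i.d. data, binary weak hypotheses and $e^{\Omega(d)}$ weak learners. It also holds for batch algorithms that optimize arbitrary objectives exactly over the weak class.

The obstruction is not statistical, since the hard problems can be learned at rate $\tilde O(T^{-2/3})$. Full access to the weak class does not remove it for statistical query algorithms with polynomially many queries. More generally, we express the optimal rate through the covering numbers of the set of true probabilities.

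The upper bounds come from a defensive forecaster that makes logarithmically many weak-learner calls per round. Up to logarithms, it keeps both guarantees of the one-learner Defensive Booster of Noarov and Roth. We show that nearly logarithmically many calls are necessary.

## 1 Introduction

In each of $T$ rounds, a forecaster sees a context $x_t$ and states a probability $p_t$. An outcome $Y_t\in\{0,1\}$ is then drawn with a hidden probability $q_t$. Both $x_t$ and $q_t$ may depend on the past. In expectation, the forecaster's Brier score exceeds that of the true probabilities by
$$\mathcal E_2=\frac1T\sum_{t=1}^T(p_t-q_t)^2 .$$

Noarov and Roth (2026) showed that one online learner for a weak class $\mathcal H$ is enough for two kinds of boosting.

*Competition with the span.* Their Defensive Booster has average Brier regret $O(T^{-1/2})$ to every bounded linear combination of weak hypotheses. This recovers the true probabilities when they lie in the span.

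*Weak-to-strong boosting.* If every smooth reweighting of the rounds admits a hypothesis with edge $\gamma$, its error falls at rate $1/(\gamma^2T)$, down to the smoothness level. No linear model is assumed. However, a condition that forces the Brier score to be near zero cannot hold when the outcomes are substantially random.

Probability forecasts matter most when outcomes are random. In that case a natural weak-learning condition asks that, wherever the true probabilities differ from a constant, some weak hypothesis correlates slightly with the difference. Conditions of this kind are known to permit convergence to the true probabilities (Kalai, 2004; Globus-Harris et al., 2023). The known routes go through multicalibration or closely related constructions, whose cost the Defensive Booster was designed to avoid.

*How fast can a booster learn the true probabilities under a weak-learning condition, and is one weak learner still enough?*

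### 1.1 Our results

Let $d$ measure the regret of the weak learner; a finite class has $d=O(\log|\mathcal H|)$. Our weak-learning condition (Definition 2.3) is equivalent, up to constants, to the smooth condition of Noarov and Roth when the outcomes are deterministic.

**Informal Theorem (Optimal rate; Theorem 5.3).** *For $d\gtrsim\log(T/\gamma)$, a black-box booster needs*
$$T=\Theta\!\left(\frac{d}{\gamma^3\varepsilon^3}\right)$$
*rounds to guarantee excess Brier score $\varepsilon$, and this many suffice. The answer is the same for every ensemble size between $5T$ and $e^{cd}$.*

The exponent in the upper bound can also be obtained from known swap multicalibration algorithms (Hu et al., 2025). The main contribution is the lower bound. A booster is free to ignore calibration, yet it cannot improve on the rate that multicalibration provides. The lower bound also covers batch methods that select weak hypotheses by any criterion, including gradient boosting and greedily grown trees.

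In noiseless classification, boosting can achieve the statistically optimal sample complexity (Larsen and Ritzert, 2022). For probabilities it cannot.

**Informal Theorem (A quadratic gap; Proposition 6.1 and Theorem 6.2).** *An unrestricted learner solves the hard problems with $\tilde O(d/(\gamma^2\varepsilon^{3/2}))$ examples. Statistical query algorithms with polynomially many queries need the precision of $\tilde\Omega(\varepsilon^{-3})$ examples. This holds even when $\mathcal H$ is an explicit list of polynomial size and $1/\gamma$ is polylogarithmic.*

The cost depends on how many different probabilities occur. If they lie in a set $Q$ with covering numbers $\mathcal N(Q,\delta)$, the rate is $\delta_*/\gamma$, where $\delta_*$ solves $\delta^2T=d\,\mathcal N(Q,\delta)$. The *Bisection Booster* (Algorithm 1) attains this within a factor $O(\log T)$ without knowing $Q$, $\gamma$ or $d$. We prove the matching lower bound for every $Q$ consisting of $0$, $1$ and a subset of $[1/4,3/4]$ of diameter above $\delta_*$.

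| True probabilities | Black-box boosting | Unrestricted learning |
|---|---|---|
| $0$ or $1$ | $d/(\gamma^2T)$ (Noarov and Roth) | $d/(\gamma^2T)$ |
| $K$ fixed values | $\gamma^{-1}\sqrt{dK/T}$, tight | $dK/(\gamma^2T)$ |
| arbitrary | $\gamma^{-1}(d/T)^{1/3}$, tight | $(d/(\gamma^2T))^{2/3}$ |

*Table 1. Excess Brier score, omitting logarithms. The last column lists upper bounds for finite classes under the stronger of our two weak-learning conditions. All our hard instances satisfy that condition.*

**Informal Theorem (One learner is not enough; Theorem 7.1).** *For $\gamma=1/4$, excess Brier score $\varepsilon$ is attainable with $O(\log\frac1\varepsilon)$ calls per round. It requires $\Omega(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ calls per round, however long the booster runs.*

### 1.2 Technique: hiding large errors behind small ones

**Masking.** Take a forecast that is badly wrong on an $\alpha$ fraction of the examples. Weak learning promises a hypothesis whose correlation with these errors is about $\alpha\gamma$. We perturb the remaining probabilities by only $\delta\approx\alpha\gamma$, and let the same hypothesis vary by a constant against the perturbation. The two correlations then cancel exactly.

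**Why the exponent is one third.** The hypothesis that detects whether $q>\theta$ must still have the correct sign. This forbids the cancellation only on examples forecast within about $\delta$ of $\theta$. There are about $\delta T$ of them, and the remaining correlation there is about $\delta$. It is below the weak learner's resolution as long as $\delta^2\cdot\delta T\lesssim d$. The undetected error is therefore $\alpha\approx\gamma^{-1}(d/T)^{1/3}$.

**Auditing at every scale.** The construction shows that a booster must test its residuals on narrow windows of forecast values. We give each window in a dyadic family its own weak learner and choose the forecast defensively. Bisection finds the forecast while consulting only one branch of the family.

**Organization.** Section 2 gives the model, and Section 3 gives the algorithm and its certificate. Section 4 proves the upper bounds, and Section 5 proves the matching lower bounds. Section 6 treats learners that see the weak class. Section 7 bounds the number of calls, and Section 8 discusses earlier work. Appendix A contains routine proofs, and Appendix B proves the statistical query bound.

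## 2 Setting and algorithmic ingredients

Fix $T\ge2$ and put $L=\lceil\log_2T\rceil$. Conditionally on the past and on $(x_t,q_t,p_t)$, the outcome $Y_t$ is Bernoulli with mean $q_t$. Adversarial outcomes are the case $q_t\in\{0,1\}$. Write
$$r_t=Y_t-p_t,\qquad \mathcal E_\kappa=\frac1T\sum_t|p_t-q_t|^\kappa\quad(\kappa=1,2).$$
The weak class $\mathcal H$ consists of functions into $[-1,1]$ and is closed under negation.

**Definition 2.1 (Weak-class oracle).** An oracle of *complexity* $d\ge1$ is a deterministic online algorithm. It repeatedly receives a context $x_t$, answers $\hat h_t\in[-1,1]$, and then receives a coefficient $c_t\in[-1,1]$. On every finite sequence it satisfies
$$\sup_{h\in\mathcal H}\sum_tc_t\big(h(x_t)-\hat h_t\big)\le\sqrt{d\sum_tc_t^2}+d .$$

This is the second-order oracle of Noarov and Roth, with its two constants merged. For a finite class, the second-order experts algorithm of Cesa-Bianchi, Mansour and Stoltz (2007) has complexity $O(\log|\mathcal H|)$. Its answer is a convex combination of the values $h(x_t)$. The weights depend only on earlier coefficients and hypothesis values.

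**Definition 2.2 (Black-box booster).** A black-box booster sees the contexts and outcomes, and accesses $\mathcal H$ only through $N$ copies of an oracle. In each round it may call each copy at most once, on the current context, in an adaptively chosen order. After seeing $Y_t$, it gives each called copy any coefficient. It may use randomness and unlimited computation.

**Definition 2.3 (Weak learning for probabilities).** Let $\rho\ge0$, $\gamma\in(0,1]$ and $\kappa\in\{1,2\}$. A transcript satisfies the *$(\rho,\gamma,\kappa)$-condition* if there are slacks $\xi_t\ge0$ with $\sum_t\xi_t\le\rho T$ such that
$$\sup_{h\in\mathcal H}\sum_tw_t(q_t-\theta)h(x_t)\ \ge\ \gamma\sum_tw_t\big(|q_t-\theta|^\kappa-\xi_t\big)\tag{1}$$
for every $\theta\in[0,1]$ and all weights $w_t\ge0$.

The condition with $\kappa=1$ implies the condition with $\kappa=2$. Our upper bounds on $\mathcal E_2$ need only $\kappa=2$, while our hard instances satisfy $\kappa=1$ with $\rho=0$.

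To verify this for the hard instances, we use a simple criterion. A function $q$ has *$\gamma$-separable level sets* if, for every $\theta\in[0,1]$, some $f_\theta\in\operatorname{conv}(\mathcal H)$ satisfies
$$(q(x)-\theta)f_\theta(x)\ge\gamma|q(x)-\theta|$$
on all contexts that can occur. Summing with weights $w_t$ gives the $(0,\gamma,1)$-condition for $q_t=q(x_t)$.

Neither condition places $q$ in the span. For example, Bayes' rule produces ratios $q=a/(a+b)$. Suppose $a,b\in\operatorname{conv}(\mathcal H)$ are nonnegative and $a+b\ge\gamma$. Then $(1-\theta)a-\theta b=(a+b)(q-\theta)$ witnesses the $(0,\gamma,2)$-condition.

The *$(\rho,\gamma)$-smooth condition* of Noarov and Roth requires $\sup_h\sum_tw_t(2Y_t-1)h(x_t)\ge\gamma\sum_tw_t$ for all $w\in[0,1]^T$ with $\sum_tw_t\ge\rho T$.

**Proposition 2.4 (The noiseless case).** *Let $q_t=Y_t$ for all $t$, and let $0<\rho\le1$. The $(\rho,\gamma)$-smooth condition implies the $(\rho,\gamma,1)$-condition. The $(\rho,\gamma,2)$-condition implies the $(8\rho,\gamma/4)$-smooth condition.*

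The remaining ingredient is a standard betting scheme. For gains $g_t\in[-1,1]$, define the *capital* and the *stake*
$$W_t=\frac1L\sum_{i=1}^L\prod_{s\le t}(1+2^{-i}g_s),\qquad B_t=\frac1L\sum_{i=1}^L2^{-i}\prod_{s<t}(1+2^{-i}g_s).$$
Then $W_0=1$, $W_t>0$ and $W_t-W_{t-1}=B_tg_t$.

**Lemma 2.5 (Bounded capital).** *If $LW_T\le e^\ell$ with $\ell\ge1$, then $\sum_tg_t\le3\sqrt{\ell\sum_tg_t^2}+4\ell$.*

Both proofs are in Appendix A.

## 3 The Bisection Booster

Fix a depth $k\in\{1,\dots,L\}$ and the grid of multiples of $2^{-k}$ in $[0,1]$. The indexed family $\Phi$ of *windows* consists of:

- the constant function $1$;
- for each dyadic interval $J\subseteq[0,1]$ of length at least $2^{1-k}$, a *tent* $\varphi_J$, which is $1$ at the midpoint of $J$, zero outside the interior of $J$, and linear on each half;
- for each grid point $e$, a *spike* $\varphi_e(p)=(1-2^k|p-e|)_+$.

Each window has an oracle copy and a capital process. Two more capital processes, indexed by $+$ and $-$, audit the forecast against its own residual. There are $2^{k+1}+3\le5T$ processes in all.

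**Algorithm 1 (Bisection Booster).** On round $t$:

1. Let $\hat h_{\varphi,t}$ be the answer that copy $\varphi$ gives if called on $x_t$. Define
$$F_t(p)=(B_{+,t}-B_{-,t})(2p-1)+\sum_{\varphi\in\Phi}B_{\varphi,t}\,\varphi(p)\,\hat h_{\varphi,t}.$$
To evaluate $F_t(p)$, call the copies with $\varphi(p)>0$ that have not yet been called in this round.
2. If $F_t(0)\le0$, forecast $p_t=0$. Otherwise, if $F_t(1)\ge0$, forecast $p_t=1$.
3. Otherwise, bisect $[0,1]$ a total of $k$ times, keeping an interval $[a,b]$ with $F_t(a)>0\ge F_t(b)$. On the final interval $F_t$ is affine. Forecast its zero.
4. Observe $Y_t$ and give each called copy the coefficient $\varphi(p_t)r_t$. Update the capitals with gains
$$g_{\varphi,t}=\varphi(p_t)\hat h_{\varphi,t}r_t,\qquad g_{\pm,t}=\pm(2p_t-1)r_t .$$

Evaluating the two endpoints takes three calls. The windows that are nonzero at the midpoint of $J$ are the constant, the tents of $J$ and its ancestors, and one spike. Each bisection step therefore adds two calls, for a total of at most $2k+3$. Every window that is nonzero at $p_t$ has been called.

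**Theorem 3.1 (Window certificate).** *Let $\beta\in(0,1]$ and $D=d+\ln(5TL/\beta)$. Put $S_\varphi=\sum_t\varphi(p_t)^2r_t^2$ and $n_\varphi=\sum_t\varphi(p_t)$. On every sequence, for every $\varphi\in\Phi$,*
$$\sup_{h\in\mathcal H}\sum_t\varphi(p_t)h(x_t)r_t\le4\sqrt{DS_\varphi}+4D,\qquad\Big|\sum_t(2p_t-1)r_t\Big|\le4\sqrt{DS_1}+4D.\tag{2}$$
*With probability at least $1-\beta$, simultaneously for every $\varphi\in\Phi$,*
$$\sup_{h\in\mathcal H}\sum_t\varphi(p_t)h(x_t)(q_t-p_t)\le8\sqrt{Dn_\varphi}+8D.\tag{3}$$

*Proof.* In round $t$ the total capital changes by $F_t(p_t)r_t$, which is nonpositive in all three cases of the algorithm. Each capital therefore ends at most $5T$.

Put $\ell=\ln(5TL/\beta)$. Lemma 2.5 bounds the total gain of window $\varphi$ by $3\sqrt{\ell S_\varphi}+4\ell$. Its copy has regret at most $\sqrt{dS_\varphi}+d$, and the rounds on which it was not called have $\varphi(p_t)=0$. Adding the two bounds gives the first part of (2). The processes $+$ and $-$ give the second part.

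For (3), imagine another oracle copy for each $\varphi$, run on every round with coefficients $\varphi(p_t)(q_t-Y_t)$. Its gains are martingale differences, so their capital has mean one. By Markov's inequality, with probability at least $1-\beta$ all these capitals end at most $5T/\beta$. On that event, the preceding argument gives
$$\sup_h\sum_t\varphi(p_t)h(x_t)(q_t-Y_t)\le4\sqrt{Dn_\varphi}+4D .$$
Add this to (2) and use $S_\varphi\le n_\varphi$. ∎

## 4 Main guarantees

### 4.1 Weak learning gives the true probabilities

Let $\mathcal N(Q,\delta)$ be the least number of closed intervals of length $\delta$ that cover $Q$.

**Theorem 4.1 (Boosting probabilities).** *With probability at least $1-\beta$, the following hold for every triple $(\rho,\gamma,\kappa)$ whose condition the transcript satisfies.*

*(i) At any depth $k$,*
$$\mathcal E_\kappa\le4\rho+\frac{100}\gamma\left(2^{-k}+\sqrt{\frac{D2^k}T}\right).$$

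*(ii) At depth $k=L$, for every $Q\supseteq\{q_1,\dots,q_T\}$ and every $\delta>0$,*
$$\mathcal E_\kappa\le4\rho+\frac{100}\gamma\left(\delta+L\sqrt{\frac{D\,\mathcal N(Q,\delta)}T}\right).$$

Both parts follow from one lemma.

**Lemma 4.2 (Partitions of unity).** *Suppose $1=\sum_{\varphi\in\Psi}\lambda_\varphi\varphi$ with $\Psi\subseteq\Phi$ and $\lambda_\varphi\in[0,1]$. Suppose each $\varphi\in\Psi$ is supported in a closed interval $I_\varphi\subseteq[0,1]$ that either has length at most $\delta$ or contains no $q_t$. Then (1) and (3) imply*
$$\mathcal E_\kappa\le4\rho+\frac{3\delta+32\sqrt{D|\Psi|/T}}\gamma .$$

*Proof.* Fix $\varphi\in\Psi$, write $\varphi_t=\varphi(p_t)$, and let $\theta$ be the midpoint of $I_\varphi$. Call a round with $\varphi_t>0$ *near* if $q_t\in I_\varphi$, and *far* otherwise.

On a near round, $|q_t-p_t|\le\delta$. On a far round, $q_t-p_t$ and $q_t-\theta$ have the same sign, and $|q_t-p_t|\le2|q_t-\theta|$. Set
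$$w_t=\varphi_t\,\frac{q_t-p_t}{q_t-\theta}\in[0,2\varphi_t]$$
on far rounds, and $w_t=0$ elsewhere. On far rounds, $w_t|q_t-\theta|^\kappa\ge\varphi_t|q_t-p_t|^\kappa/2$. Thus (1) and (3) give
$$\begin{aligned}\frac\gamma2\sum_{\rm far}\varphi_t|q_t-p_t|^\kappa&\le2\gamma\sum_t\varphi_t\xi_t+\sup_h\sum_{\rm far}\varphi_t(q_t-p_t)h(x_t)\\&\le2\gamma\sum_t\varphi_t\xi_t+\delta n_\varphi+8\sqrt{Dn_\varphi}+8D.\end{aligned}$$
Restoring the near rounds gives
$$\sum_t\varphi_t|q_t-p_t|^\kappa\le4\sum_t\varphi_t\xi_t+\frac{3\delta n_\varphi+16\sqrt{Dn_\varphi}+16D}\gamma .$$

Multiply by $\lambda_\varphi$ and sum. We have $\sum_\varphi\lambda_\varphi n_\varphi=T$, and Cauchy–Schwarz gives $\sum_\varphi\lambda_\varphi\sqrt{n_\varphi}\le\sqrt{|\Psi|T}$. With $z=D|\Psi|/T$, it follows that
$$\mathcal E_\kappa\le4\rho+(3\delta+16\sqrt z+16z)/\gamma .$$
If $z\le1$, this implies the claim. If $z>1$, the claim follows from $\mathcal E_\kappa\le1$. ∎

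*Proof of Theorem 4.1.* Work on the event (3). For (i), apply Lemma 4.2 to the $2^k+1$ spikes, with $\delta=2^{1-k}$.

For (ii), write $\mathcal N=\mathcal N(Q,\delta)$ and first assume $\delta\ge2/T\ge2^{1-L}$. Starting from $[0,1]$, repeatedly halve every interval that meets $Q$ and is longer than $\delta$. At most $2\mathcal N$ intervals are halved at each depth. The final partition therefore has at most $3\mathcal NL$ pieces, each of length at least $2^{1-L}$.

For a piece $J$, consider
$$\varphi_J+\tfrac12\sum_{J'}\varphi_{J'},$$
where the sum is over tents with $J'\subsetneq J$ sharing an endpoint with $J$. Each successive pair of tents halves the two sloping ends of the function. The result is $1$ at the grid points interior to $J$ and $0$ at all other grid points.

These functions and the spikes at the endpoints of the pieces sum to $1$. They use at most $7\mathcal NL^2$ windows, each satisfying the support requirement of Lemma 4.2. Hence
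$$\mathcal E_\kappa\le4\rho+\big(3\delta+85L\sqrt{D\mathcal N/T}\big)/\gamma .$$
If $\delta<2/T$, use this bound at $2/T$. The covering number does not increase, and $6/T\le6L\sqrt{D\mathcal N/T}$. ∎

### 4.2 The span and classification guarantees are retained

Write $\operatorname{Br}=T^{-1}\sum_tr_t^2$, and take $\beta=1$ in the definition of $D$.

**Corollary 4.3.** *On every sequence, every $f=\sum_j\alpha_jh_j$ with $h_j\in\mathcal H$ and $\sum_j|\alpha_j|\le\Lambda$ satisfies*
$$\operatorname{Br}\le\frac1T\sum_t\Big(Y_t-\frac{1+f(x_t)}2\Big)^2+4(\Lambda+1)\left(\sqrt{\frac{D\operatorname{Br}}T}+\frac DT\right).$$
*Under the $(\rho,\gamma)$-smooth condition,*
$$\operatorname{Br}\le\frac1T\sum_t|r_t|\le\max\Big\{\rho,\ \frac{64D}{\gamma^2T}\Big\}.$$

These are the guarantees of Noarov and Roth with $d+O(\log T)$ in place of $d$. Their argument applies to (2), and Appendix A repeats it.

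## 5 No booster is faster

The lower bound holds in a second model as well. An *optimization learner* receives $T$ labeled examples, makes at most $N$ adaptive queries, and outputs an arbitrary predictor. A query is any real-valued objective on $\{\pm1\}^{\mathcal X}$. The answer is a complete description of its maximizer in $\mathcal H$, with ties broken by a fixed order on $\{\pm1\}^{\mathcal X}$. The learner has no other access to $\mathcal H$. Exact risk minimization with any loss, weights and labels is one query, and so is choosing a tree split by any criterion.

**Theorem 5.1 (Lower bound).** *Let $\gamma\le1/8$, $d_0\ge5\ln(T/\gamma)$ and $N\le e^{d_0}$. Let $v_1<\dots<v_{2K}$ lie in $[1/4,3/4]$ with gaps at least $\delta$, where*
$$1\le K\le T,\qquad\delta\ge1/T,\qquad\delta^2T\le d_0K.$$
*There is a finite domain $\mathcal X$ with the following property. For each algorithm below, there are a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ with $\ln|\mathcal H|=O(d_0)$ and a function $q:\mathcal X\to\{0,1,v_1,\dots,v_{2K}\}$ with $\gamma$-separable level sets such that, on i.i.d. uniform contexts:*

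*(a) a black-box booster with $N$ copies has $\mathbb E\,\mathcal E_2\ge\frac1{256}\min\{1,\delta/\gamma\}$, for some oracle of complexity $O(d_0)$;*

*(b) an optimization learner with $N$ queries has $\mathbb E(p(x)-q(x))^2\ge\frac1{256}\min\{1,\delta/\gamma\}$ on a fresh context.*

### 5.1 The masked instance

Let $\mathcal X=[K]\times[n]$ with $n\ge(T+1)^2e^{d_0}$. The first coordinate of a context is its *cell*, and the second is its *serial number*. Put
$$\alpha=\min\Big\{\frac12,\frac\delta{32\gamma}\Big\},\qquad s_j=v_{2j-1}+\frac\delta2,\qquad\pi_j=\frac\delta{2(v_{2j}-v_{2j-1})}\le\frac12 .$$
Draw $q(x)$ independently for each context. In cell $j$ its law is as follows.

- With probability $\alpha$, the context is an *outlier*. Then $q(x)=1$ with probability $s_j$, and $q(x)=0$ otherwise.
- With probability $1-\alpha$, the context is *ordinary*. Then $q(x)=v_{2j}$ with probability $\pi_j$, and $q(x)=v_{2j-1}$ otherwise.

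Both types have mean $s_j\in[1/4,3/4]$. Hence
$$\operatorname{Var}(q\mid j)\ge\alpha s_j(1-s_j)\ge3\alpha/16.\tag{4}$$

Set $v_0=0$ and $v_{2K+1}=1$. For $0\le i\le2K$, let $\sigma_i(x)=1$ if $q(x)>v_i$, and $\sigma_i(x)=-1$ otherwise. Level $i$ *splits* cell $j$ if $i=2j-1$. For $x$ in cell $j$, define
$$f_i(x)=\begin{cases}2\gamma\,\sigma_i(x)&\text{if $x$ is an outlier or $i$ splits $j$},\\[2pt]\frac12\sigma_i(x)-m_j\mathbf 1\{q(x)=v_{2j}\}&\text{otherwise},\end{cases}$$
where
$$m_j=\frac{8\alpha\gamma\,s_j(1-s_j)}{(1-\alpha)(1-\pi_j)\,\delta}\le\frac{8\alpha\gamma}\delta\le\frac14 .$$
Then $|f_i|\le1$ and $\sigma_if_i\ge2\gamma$ everywhere.

The term $m_j$ is the mask. If $i$ does not split $j$, then $\sigma_i$ is constant on the ordinary contexts of cell $j$. Using $\pi_j(v_{2j}-s_j)=(1-\pi_j)\delta/2$, we get
$$\operatorname{Cov}(f_i,q\mid j)=4\alpha\gamma\,s_j(1-s_j)-(1-\alpha)m_j(1-\pi_j)\frac\delta2=0.\tag{5}$$
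If $i$ splits $j$, then
$$0\le\operatorname{Cov}(f_i,q\mid j)=4\alpha\gamma\,s_j(1-s_j)+4\gamma(1-\alpha)(1-\pi_j)\frac\delta2\le\frac{9\delta}{32}.\tag{6}$$

To obtain binary hypotheses, let $R=\lceil2/\gamma\rceil$ and draw independent uniform variables $U_x\in[0,1)$. For $a\in[R]$, set
$$h_{i,a}(x)=1\quad\text{if}\quad(U_x+a/R)\bmod1<\frac{1+f_i(x)}2,$$
and $h_{i,a}(x)=-1$ otherwise. Call these hypotheses *planted*. There are at most $9T/\gamma\le e^{d_0}$ of them.

Given $q$, the mean of $h_{i,a}(x)$ is $f_i(x)$. The average $R^{-1}\sum_ah_{i,a}$ is everywhere within $2/R\le\gamma$ of $f_i$, so it serves as $f_\theta$ for all $\theta\in[v_i,v_{i+1}]$. Thus $q$ has $\gamma$-separable level sets for every class containing the planted hypotheses.

Let $\bar f_i(x)$ be the expectation of $f_i(x)$ over the construction. It depends only on the cell of $x$. Viewed alone, $h_{i,a}$ has independent entries with means $\bar f_i(x)$.

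### 5.2 A planted hypothesis is hard to notice

Condition from now on on the event that the $T$ contexts and one test context have distinct serial numbers. This event fails with probability at most $e^{-d_0}$.

**Lemma 5.2 (Change of measure).** *Fix a planted hypothesis $h$. Let $\mathbb P$ be the joint law of $h$ and the labeled sample, and let $\mathbb P_0$ be the product of their marginals. Every event $E$ determined by $h$, the labeled sample and independent randomness satisfies*
$$\mathbb P(E)\le\sqrt{e^{d_0}\,\mathbb P_0(E)}.$$

*Proof.* The likelihood ratio is a product over the rounds. The factor for round $t$ compares the joint law of $(h(x_t),Y_t)$ in its cell with the product of the marginals. For a pair of two-valued variables, the second moment of this factor under the product law is one plus their squared correlation.

If $h=h_{i,a}$, their covariance in cell $j$ is $\operatorname{Cov}(f_i,q\mid j)$. By (5), it vanishes unless $i$ splits $j$. In the split cell, $\operatorname{Var}(h)\ge15/16$ and $\operatorname{Var}(Y)\ge3/16$, so (6) bounds the squared correlation by $\delta^2$.

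The cells are independent and uniform, and $i$ splits at most one cell. The likelihood ratio therefore has second moment at most $(1+\delta^2/K)^T\le e^{d_0}$. Apply Cauchy–Schwarz. ∎

*Proof of Theorem 5.1(a).* Let $\mathcal H$ consist of the planted hypotheses and their negations. The oracle begins by running the experts algorithm over the fixed functions $\pm\bar f_i$. After each of its rounds it checks whether
$$\Big|\sum_tc_t\big(h_{i,a}(x_t)-\bar f_i(x_t)\big)\Big|\le\sqrt{14d_0\sum_tc_t^2}\qquad\text{for all }i,a.\tag{7}$$
After the first violation, it switches permanently to a fresh experts algorithm over $\mathcal H$.

This oracle is valid on every sequence. Its regret is at most the regrets of the two experts algorithms, plus the right side of (7), plus $2$ for the violating round. Its complexity is therefore $O(d_0)$.

Consider the *reference run*, in which no copy ever switches. Its coefficients depend only on the labeled sample and the booster's randomness. For a planted $h$, let $E_h$ be the event that $h$ violates (7) for some copy at some time in this run. Hoeffding's inequality gives
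$$\mathbb P_0(E_h)\le2NTe^{-7d_0}\le e^{-5d_0}.$$
By Lemma 5.2, $\mathbb P(E_h)\le e^{-2d_0}$. A union bound shows that the actual run equals the reference run except with probability $e^{-d_0}$.

In the reference run, $p_t$ is independent of $q(x_t)$ given the cell of $x_t$. By (4), its expected squared error is at least $3\alpha/16$. Since $\alpha\ge1/(4T)$, the actual run has
$$\mathbb E\,\mathcal E_2\ge\frac{3\alpha}{16}-2e^{-d_0}\ge\frac\alpha8\ge\frac1{256}\min\{1,\delta/\gamma\}.\tag{8}$$
This is an average over the construction, so it holds for some fixed instance. ∎

*Proof of Theorem 5.1(b).* For each level $i$, add $A=\lceil e^{6d_0}\rceil$ *decoys* to the class, along with their negations. A decoy has independent $\pm1$ entries with means $\bar f_i(x)$ and is independent of everything else. Still $\ln|\mathcal H|=O(d_0)$. The reference run now answers queries from the signed decoys alone.

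For a planted $h$ of level $i$, run the learner on the signed decoys together with $\pm h$. Let $E_h$ be the event that some answer in this run is not a signed decoy. Suppose the actual run departs from the reference run. Its first differing answer is $\pm h$ for some planted $h$. The run just described for that $h$ gives the same answers up to and including that query, so $E_h$ occurs.

Under $\mathbb P_0$, the hypothesis $h$ and the $A$ decoys of level $i$ are exchangeable, and the run is unchanged by permuting them. Call one of these $A+1$ functions *exposed* if it is returned up to sign and equals none of the others up to sign. At most $N$ are exposed, and $E_h$ implies that $h$ is exposed. Hence
$$\mathbb P_0(E_h)\le\frac N{A+1}\le e^{-5d_0}.$$
As before, the actual and reference runs agree except with probability $e^{-d_0}$. In the reference run, the prediction at the test context is independent of its true probability given the cell. The calculation (8) applies again. ∎

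### 5.3 The optimal rate

Fix either value of $\kappa$. Let $\mathcal R(Q)$ be the minimax value of $\mathbb E\,\mathcal E_2$ for black-box boosters with $N$ copies. The worst case is over weak classes, oracles of complexity $d$, and environments with $q_t\in Q$ that almost surely satisfy the $(0,\gamma,\kappa)$-condition. Define
$$\delta_*(Q)=\inf\{\delta>0:\ \delta^2T\ge d\,\mathcal N(Q,\delta)\}.$$

**Theorem 5.3 (Optimal rate).** *There is a universal constant $C$ such that the following holds whenever $\gamma\le1/8$, $\ C\ln(T/\gamma)\le d\le T/C$ and $5T\le N\le e^{d/C}$:*
$$\mathcal R([0,1])=\Theta\left(\min\Big\{1,\ \frac1\gamma\Big(\frac dT\Big)^{1/3}\Big\}\right).$$
*Moreover, let $Q=\{0,1\}\cup Q'$, where $Q'\subseteq[1/4,3/4]$ has diameter greater than $\delta_*=\delta_*(Q)$. Then*
$$\Omega\big(\min\{1,\delta_*/\gamma\}\big)\le\mathcal R(Q)\le O(\log T)\cdot\min\{1,\delta_*/\gamma\}.$$

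*Proof.* For the upper bounds, take $\beta=1/T$, so that $D=O(d)$. Use Theorem 4.1(i) with $2^k\asymp(T/d)^{1/3}$, and Theorem 4.1(ii) with $\delta=2\delta_*$.

For the second lower bound, put $d_0=d/C_1$. Choose the constant $C_1\ge1$ so that the oracle of Theorem 5.1 has complexity at most $d$, and take $C$ large relative to $C_1$.

Let $\delta_1=\delta_*/2$, so that $\delta_1^2T<d\,\mathcal N(Q,\delta_1)$. A largest $\delta_1$-separated subset of $Q'$ has some size $m\ge2$. Put $K=\lfloor m/2\rfloor$. By maximality,
$$\mathcal N(Q,\delta_1)\le2m+2\le9K .$$
Thus $\delta=\delta_1/(3\sqrt{C_1})$ satisfies $\delta^2T\le d_0K$. Since $\delta_*\ge\sqrt{d/T}$, we also have $\delta\ge1/T$ and $K\le T$. Theorem 5.1(a) applies.

For the first lower bound, take $Q'=[1/4,3/4]$. In this case $(d/2T)^{1/3}\le\delta_*\le1/4$. ∎

## 6 The barrier is not statistical

A learner that can enumerate majority votes is not affected by the mask, because the mask changes the sizes of the scores and leaves their signs intact.

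**Proposition 6.1 (Unrestricted learning).** *Let $\mathcal H$ be finite and known, and suppose the $(0,\gamma,1)$-condition holds almost surely for a known $\gamma$. Some forecaster has*
$$\mathbb E\,\mathcal E_2=O\left(\Big(\frac{\log|\mathcal H|\,\log T}{\gamma^2T}\Big)^{2/3}\right).$$
*If the $q_t$ lie in a known set of $K$ values, some forecaster has $\mathbb E\,\mathcal E_2=O\big(K\log|\mathcal H|\log T/(\gamma^2T)\big)$.*

The proof, in Appendix A, uses exponential weights over a very large class. On i.i.d. data, averaging the prediction rules gives the same bounds for a batch predictor.

An efficient algorithm might hope to do as well by inspecting $\mathcal H$. We rule this out in the statistical query model of Feldman et al. (2017). Their oracle $\mathrm{VSTAT}(T)$ receives a function $\phi(x,y)\in[0,1]$ with mean $P$. It may return any number within $\max\{1/T,\sqrt{P(1-P)/T}\}$ of $P$. This is the precision available from $T$ examples.

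**Theorem 6.2 (Statistical queries).** *Fix an integer $r\ge1$ and let $T$ be large. There are an explicit class with $|\mathcal H|\le T^5$ and a family of distributions with $\gamma$-separable level sets, for $\gamma=\Omega(1/\log^2T)$, with the following property. Every algorithm that knows $\mathcal H$ and makes at most $T^r$ queries to $\mathrm{VSTAT}(T)$ has, for some distribution in the family and some valid oracle,*
$$\mathbb E(p(x)-q(x))^2\ge\frac{T^{-1/3}}{80(\ln T)^{3r+3}}.$$

On this family the Bisection Booster attains $\tilde O(T^{-1/3})$ in polynomial time, and Proposition 6.1 attains $\tilde O(T^{-2/3})$. The exponent in the size of $\mathcal H$ does not depend on $r$, so no fixed polynomial number of queries closes the gap. The theorem concerns statistical queries and is not a hardness result for all polynomial-time algorithms.

**Proof idea.** The outliers are the contexts on which $\Theta(\log T)$ secret bits all agree. The mask now cancels every Fourier coefficient of degree at most $r$ in these bits. A majority of further secret bits, chosen separately in each cell, carries the mask and keeps the level sets separable. The remaining low-degree signal is too weak to detect in any one cell, and pooling it requires guessing secrets in many cells at once. Appendix B gives the full proof.

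## 7 One weak learner is not enough

Given enough rounds, Theorem 4.1(i) reaches error $\varepsilon$ with $O(\log\frac1{\gamma\varepsilon})$ calls per round. For $\gamma=1/4$ this is nearly the fewest possible, even when the oracle is the ordinary experts algorithm.

**Theorem 7.1 (Calls per round).** *There is $c>0$ such that the following holds for large $m$, for $K=2^m$, and for every $T$. Suppose a black-box booster makes at most $cm/\ln m$ calls before each forecast. Then there are a class with $|\mathcal H|\le2K$ and an i.i.d. environment with $\frac14$-separable level sets on which, with the experts algorithm as oracle,*
$$\mathbb E\,\mathcal E_2\ge\frac1{16K^2}.$$

*Proof.* Draw contexts uniformly from $[100T]$. Independently for each context $x$, draw $J$ uniformly from $[K]$, and draw a standard Gaussian $g_I$ for each dyadic interval $I\subseteq[K]$. Put $\tau=1/(20(m+1))$ and
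$$q(x)=\frac JK,\qquad h_i(x)=\mathbf 1\{J\ge i\}-\frac12+\operatorname{clip}_{[-1/4,1/4]}\Big(\tau\sum_{I\ni i}g_I\Big).$$
Let $\mathcal H=\{\pm h_i:i\in[K]\}$. The hypothesis $h_i$ separates with margin $1/4$ at every $\theta\in[(i-1)/K,i/K]$. At a given context, the probability that any clipping occurs is at most $2Ke^{-12.5(m+1)}\le1/100$.

Fix a round. Except with probability $1/100$, its context is new. Condition on a new context, on the booster's randomness, and on the whole past, including the hidden variables of earlier contexts. This fixes the weights of every copy. We first analyze the round without clipping.

The prefix $[1,J]$ is a disjoint union of at most $m$ dyadic intervals. Hence $\mathbf 1\{J\ge i\}-\frac12=\sum_{I\ni i}a_I(J)$ for a vector with $\|a(J)\|^2\le m+1$. Every call therefore reveals a linear functional of $a(J)+\tau g$.

Replace each functional by its normalized component orthogonal to the earlier ones, and omit it if that component is zero. This loses no information. Given $J$ and the earlier answers, the new answer is Gaussian with variance $\tau^2$ and squared mean at most $m+1$. Its conditional mutual information with $J$ is thus at most
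$$\tfrac12\ln\big(1+(m+1)/\tau^2\big)=O(\ln m).$$
For small $c$, Fano's inequality shows that any guess of $J$ is wrong with probability at least $1/2$.

A forecast at distance less than $1/(2K)$ from $q(x)$ identifies $J$. After allowing for clipping and repeated contexts, $|p_t-q_t|\ge1/(2K)$ with probability at least $1/4$. Average over the rounds and fix an instance. ∎

## 8 Related work

**Online boosting.** Chen, Lin and Lu (2012) and Beygelzimer, Kale and Luo (2015) give online weak-to-strong boosters for classification. Beygelzimer, Hazan, Kale and Luo (2015) give online gradient boosting. Noarov and Roth (2026) obtain both types of guarantee from one learner. We take from them the second-order oracle, the treatment of weak learning as a property of the transcript, and the self-auditor.

**Boosting to the Bayes predictor.** Kalai and Servedio (2005) boost under classification noise with branching programs, and Kalai (2004) boosts weak correlation with a conditional probability. Globus-Harris et al. (2023) characterize, through a weak-learning condition, when multicalibration implies Bayes optimality. Definition 2.3 is a quantitative relative of these conditions. Those papers analyze particular methods. To our knowledge, the optimal rate over all boosters had not been determined.

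**Multicalibration.** Using one learner per forecast value goes back to swap regret (Blum and Mansour, 2007) and was brought to online multicalibration by Garg et al. (2024). Hu et al. (2025) obtain swap multicalibration error $\tilde O(T^{2/3})$ from an online agnostic learner, and Farina and Perdomo (2026) give a general reduction. Huang et al. (2026) refine a dyadic grid to make multicalibration error adapt to easy instances, which is close in spirit to Theorem 4.1(ii).

Collina et al. (2026) show that multicalibration has sample complexity $\tilde\Theta(\varepsilon^{-3})$. Their lower bound applies to unrestricted learners. By Proposition 6.1, no bound of that kind gives the exponent three for excess Brier score on our instances. Theorem 5.1(b) is a lower bound only: our matching algorithm uses an online oracle.

**Noise and computation.** Long and Servedio (2010) defeat convex potential boosters by using examples of very different margins under label noise. Our mask also exploits unequal margins. Diakonikolas et al. (2023) prove a statistical query gap of $1/\varepsilon$ against $1/\varepsilon^2$ for margin halfspaces with random classification noise. This is the closest earlier separation, and it concerns two probability values. Theorem 5.3 shows how the cost grows with the set of values, up to $1/\varepsilon^3$. Hiding structure by matching low moments is a standard technique for statistical query bounds (Diakonikolas, Kane and Stewart, 2017).

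**Defensive forecasting.** Choosing a root that keeps a continuous bettor from gaining is due to Vovk, Takemura and Shafer (2005). Piecewise linear windows appear in the deterministic calibration of Kakade and Foster (2004). Lemma 2.5 is the usual analysis of the product update of Cesa-Bianchi, Mansour and Stoltz (2007).

## References

- A. Beygelzimer, E. Hazan, S. Kale and H. Luo. Online gradient boosting. NeurIPS, 2015.
- A. Beygelzimer, S. Kale and H. Luo. Optimal and adaptive algorithms for online boosting. ICML, 2015.
- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- S.-T. Chen, H.-T. Lin and C.-J. Lu. An online boosting algorithm with theoretical justifications. ICML, 2012.
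- N. Collina, J. Lu, G. Noarov and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
- I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang and N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352, 2023.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *JACM*, 2017.
- S. Garg, C. Jung, O. Reingold and A. Roth. Oracle efficient online multicalibration and omniprediction. SODA, 2024.
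- I. Globus-Harris, D. Harrison, M. Kearns, A. Roth and J. Sorrell. Multicalibration as boosting for regression. ICML, 2023.
- L. Hu, H. Luo, S. Senapati and V. Sharan. Efficient swap multicalibration of elicitable properties. arXiv:2511.04907, 2025.
- Z. Huang, J. Morgenstern, A. Roth and C. J. Zhang. Instance-adaptive online multicalibration. arXiv:2605.09273, 2026.
- S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. COLT, 2004.
- A. Kalai. Learning monotonic linear functions. COLT, 2004.
- A. Kalai and R. Servedio. Boosting in the presence of noise. *JCSS*, 2005.
- K. G. Larsen and M. Ritzert. Optimal weak to strong learning. NeurIPS, 2022.
- P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
- G. Noarov and A. Roth. Defensive boosting for online probabilistic forecasting. arXiv:2608.13554, 2026.
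- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. AISTATS, 2005.

## Appendix A. Deferred proofs

*Proof of Proposition 2.4.* Write $\sigma_t=2Y_t-1$ and assume the smooth condition. By the minimax theorem, some $f$ in the closed convex hull of the vectors $(h(x_t))_t$ has $\sum_tP_t\sigma_tf_t\ge\gamma$ for every distribution $P$ with entries at most $1/(\rho T)$. Linear programming duality gives a number $\tau$ with
$$\tau-\frac1{\rho T}\sum_t(\tau-\sigma_tf_t)_+\ge\gamma .$$
Thus $\tau\ge\gamma$, and the slacks $\xi_t=(1-\sigma_tf_t/\tau)_+$ sum to at most $\rho T$. For every $\theta\in[0,1]$,
$$(Y_t-\theta)f_t=|Y_t-\theta|\,\sigma_tf_t\ge\tau(|Y_t-\theta|-\xi_t).$$
This proves (1) when its right side is nonnegative. Otherwise (1) holds because its left side is nonnegative by symmetry.

For the converse, take $\theta=1/2$ and $w\in[0,1]^T$ with total weight $W\ge8\rho T$. Then (1) gives $\sup_h\sum_tw_t\sigma_th(x_t)\ge\gamma(W/2-2\rho T)\ge\gamma W/4$. ∎

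*Proof of Lemma 2.5.* Put $V=\sum_tg_t^2$, and assume $V>0$. Each product in $W_T$ is at most $e^\ell$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Hence $\sum_tg_t\le\ell/\eta+\eta V$ for every $\eta\in\{2^{-1},\dots,2^{-L}\}$.

Let $\eta_*=\sqrt{\ell/V}\ge2^{-L}$. If $\eta_*\ge1/2$, the choice $\eta=1/2$ gives at most $4\ell$. Otherwise choose $\eta\in(\eta_*/2,\eta_*]$, which gives at most $3\sqrt{\ell V}$. ∎

*Proof of Corollary 4.3.* By convexity,
$$r_t^2-\Big(Y_t-\frac{1+f(x_t)}2\Big)^2\le r_t\big(f(x_t)-(2p_t-1)\big).$$
Sum over $t$ and apply both parts of (2), using the constant window.

For the second claim, let $w_t=|r_t|$ and $W=\sum_tw_t$. Then $w_t(2Y_t-1)=r_t$ and $S_1\le W$. If $W\ge\rho T$, the smooth condition and (2) give $\gamma W\le4\sqrt{DW}+4D$. This forces $W\le64D/\gamma^2$. ∎

*Proof of Proposition 6.1.* Fix $\theta$. By (1) and the minimax theorem, some $f\in\operatorname{conv}(\mathcal H)$ has $\operatorname{sign}(q_t-\theta)f(x_t)\ge\gamma$ whenever $q_t\ne\theta$. Sample $R=\lceil2\gamma^{-2}\ln(2T)\rceil$ hypotheses from this mixture. By Hoeffding's inequality, with positive probability their sum has the correct sign on all those rounds.

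For an integer $m$, let $\mathcal G$ be the class of functions
$$\frac1m\sum_{i=1}^m\mathbf 1\Big\{\sum_{a=1}^Rh_{i,a}>0\Big\},\qquad h_{i,a}\in\mathcal H .$$
Then $\ln|\mathcal G|\le mR\ln|\mathcal H|$. Using the thresholds $(i-\frac12)/m$ shows that some $g\in\mathcal G$ has $|g(x_t)-q_t|\le1/m$ for all $t$.

Run exponential weights over $\mathcal G$. Square loss on $[0,1]$ is $\frac12$-exp-concave, so the regret is at most $2\ln|\mathcal G|$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). With $\Delta_t=g(x_t)-q_t$,
$$(g(x_t)-Y_t)^2-(q_t-Y_t)^2=\tfrac32\Delta_t^2+\big[2\Delta_t(q_t-Y_t)-\tfrac12\Delta_t^2\big].$$
For each fixed $g$, Hoeffding's lemma shows that the exponential of the summed brackets has mean at most one. The expected maximum of that sum over $\mathcal G$ is therefore at most $\ln|\mathcal G|$. It follows that
$$T\,\mathbb E\,\mathcal E_2=\mathbb E\sum_t\big[(p_t-Y_t)^2-(q_t-Y_t)^2\big]\le\frac{3T}{2m^2}+3mR\ln|\mathcal H|.$$
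Take $m=\lceil(T/(R\ln|\mathcal H|))^{1/3}\rceil$. The claim is trivial if $R\ln|\mathcal H|>T$.

For $K$ known values, use one threshold in each gap, weight its indicator by the length of the gap, and add the smallest value. Some member of the resulting class equals $q_t$ on every round, and the same argument applies. ∎

## Appendix B. The statistical query lower bound

We prove Theorem 6.2. The integer $r$ is fixed, and all limits are as $T\to\infty$.

### B.1 Construction

Let $M$ be the smallest odd integer with $2^M\ge T^{1/3}(\ln T)^{3r+3}$. Put
$$\delta=2^{-M}M^{r+1},\qquad K=\Big\lfloor\frac1{30\delta}\Big\rfloor,\qquad n=T^4,\qquad s_j=\frac12+3j\delta\quad(j\in[K]).$$
For large $T$ we have $M=\Theta(\log T)$, $K\le2^M\le\sqrt T$, $s_j\in[0.5,0.6]$, and
$$(2M)^r\,\delta/\sqrt K=o(T^{-1/2}).\tag{9}$$

On $\{\pm1\}^M$, let $b(u)$ be $1$ at the all-plus vector, $-1$ at the all-minus vector, and $0$ elsewhere. Write $\chi_A(u)=\prod_{a\in A}u_a$. The part of $b$ with degree at most $r$ is
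$$b_{\le r}=2^{1-M}\sum_{|A|\le r,\ |A|\text{ odd}}\chi_A,$$
so $|b_{\le r}|\le2^{1-M}M^r$. Let $g=(b-b_{\le r})/4$. This function has no Fourier coefficients of degree at most $r$. At the two constant vectors it equals $\pm g_+$, where $g_+\in[1/5,1/4]$.

Let $\chi=\chi_{[M]}$, and let $\mu=\mathbb E[\operatorname{Maj}(v)\chi(v)]$ for uniform $v$. Averaging over the last bit leaves only the inputs on which the other bits are balanced. Hence
$$|\mu|=2^{1-M}\binom{M-1}{(M-1)/2}\ge\frac1M .$$
Define $\psi(u)=g(u)/(\delta\mu)$ if $b(u)=0$, and $\psi(u)=0$ otherwise. By the choice of $\delta$, we have $|\psi|\le1$.

A context is $x=(j,z,z')$, with $j\in[K]$ and $z,z'\in\{\pm1\}^{M\times n}$. The *secret* consists of independent uniform indices $I_a,I_{j,a}\in[n]$ for $a\in[M]$ and $j\in[K]$. It selects the bits
$$u_a=z_{a,I_a},\qquad v_a=z'_{a,I_{j,a}}.$$
Relative to the uniform distribution, the context has density
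$$\omega(u,v)=1+\psi(u)\chi(v)+b(u)\operatorname{Maj}(v).$$
This is nonnegative and has mean one over $v$ for each $u$. If $b(u)\ne0$, it forces $\operatorname{Maj}(v)=b(u)$. The true probability is
$$q(x)=\begin{cases}s_j+\delta\operatorname{Maj}(v)&\text{if }b(u)=0,\\s_j+g(u)&\text{otherwise}.\end{cases}$$
For every $u$, averaging over uniform $v$ gives
$$\mathbb E_v\big[\omega(u,v)(q-s_j)\big]=g(u).\tag{10}$$

### B.2 The level sets are separable

Let $\mathcal H$ contain the following functions and their negations:

- every $z_{a,i}$;
- every $\mathbf 1\{j=e\}z'_{a,i}$, for $e\in[K]$;
- every $\operatorname{sgn}(j-e)$, for $e\in\{0,\frac12,1,\dots,K+\frac12\}$, with $\operatorname{sgn}0=0$.

This class does not depend on the secret, contains the constant $1$, and has size at most $T^5$.

We have $q\le0.4$ when $b(u)=-1$, and $q\ge0.7$ when $b(u)=1$. In both cases $q$ increases with $j$. When $b(u)=0$, we have $q\in[0.5,0.61]$, and $q$ increases lexicographically in $(j,\operatorname{Maj}(v))$.

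Write $U=\sum_au_a$. For a suitable $e$, the following score is at least $1$ where $q>\theta$ and at most $-1$ where $q\le\theta$, on the support of the distribution:
$$\begin{cases}U-M+\operatorname{sgn}(j-e)&\text{if }\theta\ge0.65,\\U+M+\operatorname{sgn}(j-e)&\text{if }\theta\le0.45,\\U+(M-1)\operatorname{sgn}(j-e)+(M+1)\mathbf 1\{j=e\}\sum_av_a&\text{otherwise}.\end{cases}$$
In the last case, if $\theta\in[s_i-\delta,s_i+\delta)$ for a cell $i$, take $e=i$. The score in that cell has sign $\operatorname{Maj}(v)$, which is correct also when $b(u)\ne0$. In every other case, $e$ is the half-integer at which the relevant values cross $\theta$.

Each score is a combination of members of $\mathcal H$ with total absolute weight at most $2M^2$. The level sets are therefore $1/(2M^2)$-separable.

### B.3 One query rarely sees the secret

Under the *null* distribution, the context is uniform and $Y$ is Bernoulli with mean $s_j$. Write $\mathbb E_0$ for its expectation. The likelihood ratio of the true distribution to the null is
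$$\mathcal L=\omega+\omega\,\frac{(q-s_j)(y-s_j)}{s_j(1-s_j)}\in[0,5].$$
Expand it as
$$\mathcal L-1=\sum_{A,B\subseteq[M]}c_{A,B}(j,y)\,\chi_A(u)\chi_B(v).$$
Every coefficient has magnitude at most $4$. For $|A|+|B|\le r$ we can say more.

- If $B=\emptyset$, then $c_{A,B}=0$, by (10) and $\mathbb E_v\omega=1$.
- If $B\ne\emptyset$, then $|c_{A,B}|\le6\delta$. The term $\psi\chi$ of $\omega$ contributes nothing, since $|B|<M$. The term $b\operatorname{Maj}$ contributes at most $2^{1-M}\le\delta$. The second summand of $\mathcal L$ contributes at most $2.5\,\mathbb E_{u,v}[\omega|q-s_j|]\le5\delta$.

Fix a query $\phi$, with null mean $P_0$ and true mean $P$. Put
$$\tilde\phi=\phi-P_0,\qquad\nu^2=\mathbb E_0\tilde\phi^2\le P_0(1-P_0),\qquad\nu_j^2=\mathbb E_0[\tilde\phi^2\mid j].$$
Thus $\sum_j\nu_j^2=K\nu^2$. We may assume $\nu>0$. We have $P-P_0=\sum_{A,B}X_{A,B}$, where
$$X_{A,B}=\mathbb E_0\big[\tilde\phi\,c_{A,B}\,\chi_A(u)\chi_B(v)\big]=\frac1K\sum_j\zeta_j .$$
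Here $\zeta_j$ is a Fourier coefficient of the function $(z,z')\mapsto\mathbb E_0[\tilde\phi\,c_{A,B}\mid j,z,z']$. That function does not depend on the secret, and its $L_2$ norm is at most $\|c_{A,B}\|_\infty\nu_j$. The secret selects $\zeta_j$ uniformly from the coefficients of $n^{|A|+|B|}$ distinct sets.

*High degrees.* If $|A|+|B|>r$, Parseval's identity gives $\mathbb E|X_{A,B}|\le4\nu n^{-(r+1)/2}$. There are at most $4^M\le T$ such terms. By Markov's inequality, their absolute values sum to at most $\nu/(4\sqrt T)$, except with probability $16T^{-2r-1/2}\le T^{-2r}$.

*Low degrees.* Let $|A|+|B|\le r$ and $B\ne\emptyset$. Condition on the indices $I_a$, which makes the $\zeta_j$ independent. Call cell $j$ *heavy* if $|\zeta_j|>6\delta\nu_j/\sqrt K$. By Parseval's identity, this has probability at most $K/n$. So fewer than $r$ cells are heavy, except with probability $(K^2/n)^r\le T^{-2r}$.

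The other cells together contribute at most $6\delta\nu/\sqrt K$ to $|X_{A,B}|$, because $\sum_j\nu_j\le K\nu$. A heavy cell contributes at most $6\delta\nu_j/K\le6\delta\nu/\sqrt K$. Hence $|X_{A,B}|\le6r\delta\nu/\sqrt K$. There are at most $(2M)^r$ such terms, so by (9) they sum to $o(\nu/\sqrt T)$.

Combining the two ranges, we obtain
$$\Delta:=|P-P_0|\le\tfrac12\sqrt{P_0(1-P_0)/T},$$
except with probability $(1+(2M)^r)T^{-2r}$. Since $P_0(1-P_0)\le P(1-P)+\Delta$, this gives $4T\Delta^2\le2\max\{P(1-P),\Delta\}$. Therefore $P_0$ is a valid answer of $\mathrm{VSTAT}(T)$.

### B.4 The resulting predictor is inaccurate

Let the oracle answer $P_0$ whenever that is valid, and $P$ otherwise. Fix the algorithm's randomness and consider its run on null answers. The queries and the output $p$ of this run do not depend on the secret. By a union bound over the $T^r$ queries, the actual run differs from it with probability at most
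$$(1+(2M)^r)T^{-r}=o(2^{-M}).$$

Each of the events $b(u)=1$ and $b(u)=-1$ has probability $2^{-M}$. Given either event, the context has a density $G\le2^{M+1}$ relative to uniform. In each cell, $G$ has mean one and depends only on the $2M$ selected bits.

Two independent secrets select disjoint bits in a given cell, except with probability $2M/n$. The average $\bar G$ of $G$ over secrets therefore satisfies
$$\mathbb E_0(\bar G-1)^2\le2^{M+2}M/n=o(1).$$
After averaging over the secret, both conditional laws are thus within $o(1)$ of uniform in total variation. We may assume that $p$ takes values in $[0,1]$. Its expected squared error is then at least
$$2^{-M}\Big(\mathbb E_0\big[(p-s_j-g_+)^2+(p-s_j+g_+)^2\big]-o(1)\Big)\ge2^{-M}\Big(\frac2{25}-o(1)\Big).$$
The actual run consequently has expected error at least $2^{-M}/20$, and some secret attains this average. Finally, $2^M\le4T^{1/3}(\ln T)^{3r+3}$, which gives the stated bound. ∎
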